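# Limits of Geometric Coupling for Gradient Estimation with Bounded Blackbox Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies estimate the gradient of a Gaussian smoothing from $N$ samples in $\mathbb R^d$. We ask how much coupling these samples can improve the concentration of the standard equal-weight estimator. Our criterion is its sub-Gaussian variance parameter, in the worst case over bounded functions and over directions. In natural units, independent sampling has a constant $\kappa_0\approx1.61$. We prove that if $N=o(d)$, no coupling with Gaussian marginals improves this constant asymptotically. The proof rests on a product inequality for correlated Gaussians, related to Bang's plank lemma. If $N\ge d/2$ and $d\to\infty$, the best constant tends to $1$, and orthogonal sampling attains this limit. No coupling attains it when $\limsup N/d<1/4$.

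## 1 Introduction and related work

Orthogonal and antithetic samples are widely used in evolution strategies (ES) (Salimans et al., 2017; Choromanski et al., 2018). Rowland et al. (2018) proposed optimising over all couplings with the correct marginals, with particular attention to sample sizes far below the dimension. They also proved that ES gradient estimators are sub-Gaussian when the blackbox function is bounded.

Write the squared sub-Gaussian parameter as $\kappa R^2/(\sigma^2N)$, where $R$ bounds the function and $\sigma$ is the smoothing scale. Their Theorem 4.1 gives $\kappa\approx6.8\times10^4$ for independent samples. Their Theorem 4.3 gives $\kappa$ of order $d$ for orthogonal samples with Gaussian marginals. These bounds leave open whether coupling helps at all under this criterion.

Later optimality results for couplings concern mean squared error (Reid et al., 2023, 2024). Lin et al. (2020) study tail bounds for orthogonal samples when the integrand is built from monotone functions of one projection. The strongest tool we know for arbitrary integrands is the Brascamp–Lieb inequality on the orthogonal group (Barthe et al., 2011, extending Carlen et al., 2004). It implies that the orthogonal constant is at most twice the independent one. We know of no earlier result that identifies the best constant over all couplings.

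Our contributions are as follows. The main text gives statements and sketches, and the Appendix gives full proofs.

- We identify the exact constant $\kappa_0$ of independent sampling, and show that **every** coupling has constant at least $\kappa_0-C(N/d)^{1/4}$. This is our main result.
- To obtain it, we prove a Gaussian product inequality whose factors may be discontinuous and non-monotone.
- We show that orthogonal sampling has constant at most $\kappa_0+o(1)$ for all $N$, and $1+o(1)$ for $N\ge d/2$, as $d\to\infty$.
- We show that no coupling has constant below $1$, and that approaching $1$ requires $(1/4-o(1))d$ samples.

## 2 Minimax sub-Gaussian couplings

Let $\Lambda_N(\gamma_d)$ be the set of laws of $(X_1,\dots,X_N)$ with each $X_i\sim\mathcal N(0,I_d)$. Under any such law,
$$\widehat\nabla=\frac1{N\sigma}\sum_{i=1}^NF(\theta+\sigma X_i)X_i$$
is unbiased for the gradient of the Gaussian smoothing of $F$. By translation and scaling we take $\theta=0$ and $\sigma=R=1$. For a unit vector $v$, put
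$$Z_i=\langle X_i,v\rangle,\qquad Y_i=F(X_i)Z_i,\qquad S=\sum_iY_i=N\langle\widehat\nabla,v\rangle .$$
We write $W^\circ=W-\mathbb EW$. The letter $g$ denotes a standard Gaussian, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$.

**Definition 2.1 (Sub-Gaussian constant).** For $\mu\in\Lambda_N(\gamma_d)$, let $\kappa(\mu)$ be the least $\kappa$ such that
$$\mathbb E_\mu e^{\lambda S^\circ}\le e^{\kappa N\lambda^2/2}\tag{1}$$
for all Borel $F:\mathbb R^d\to[-1,1]$, unit vectors $v$ and $\lambda\in\mathbb R$. Let $\kappa^*(N,d)=\inf_\mu\kappa(\mu)$.

This is the notion of sub-Gaussian vector used by Rowland et al. The coupling is chosen before $F$ and $v$. Replacing $F$ by $-F$ shows that it suffices to consider $\lambda>0$.

For independent samples, the worst functions change sign at the boundary of a slab. Let $h_\tau(z)=|z|$ for $|z|\ge\tau$, and $h_\tau(z)=-|z|$ otherwise. Direct integration gives
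$$A(\lambda,\tau):=e^{-\lambda^2/2}\,\mathbb Ee^{\lambda h_\tau(g)}=2\left[\bar\Phi(\tau-\lambda)+\Phi(\tau+\lambda)-\Phi(\lambda)\right],$$
$$m(\tau):=-\mathbb Eh_\tau(g)=2\varphi(0)-4\varphi(\tau).$$

**Proposition 2.2.** For every $N$ and $d$, independent sampling has constant
$$\kappa_0=\sup_{\lambda,\tau>0}r(\lambda,\tau),\qquad r=1+\frac2{\lambda^2}(\log A+\lambda m).$$
The supremum exceeds $1.604$ and is attained. Every maximiser satisfies $A\ge1$.

Numerically, $\kappa_0\approx1.61$.

**Proposition 2.3.** Every coupling satisfies $\kappa(\mu)\ge1$.

## 3 Lower bounds in the low-sample regime

**Theorem 3.1.** There is an absolute constant $C$ such that, for all $N,d$ and all $\mu\in\Lambda_N(\gamma_d)$,
$$\kappa(\mu)\ge\kappa_0-C(N/d)^{1/4}.$$

To prove this, we fix the samples and average over $v$. When $N\ll d$, the projections $Z_i$ then behave like jointly Gaussian variables. The coupling controls their correlation matrix, so we must show that no choice of correlations helps.

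### 3.1 A Gaussian product inequality

**Theorem 3.2.** Let $\psi_1,\dots,\psi_N:\mathbb R\to\mathbb R$ be odd, bounded, nondecreasing and $1$-Lipschitz. Define, almost everywhere,
$$f_i(y)=(1-\psi_i'(y))\exp\left(y\psi_i(y)-\tfrac12\psi_i(y)^2\right).$$
Then $\mathbb Ef_i(g)=1$, and every centred Gaussian vector $(G_1,\dots,G_N)$ with unit variances satisfies
$$\mathbb E\prod_{i=1}^Nf_i(G_i)\ge1 .$$

The hypothesis says that the odd contraction $y\mapsto y-\psi_i(y)$ transports $f_i\varphi$ to $\varphi$. The condition $A\ge1$ in Proposition 2.2 will put the normalised function $e^{\lambda h_\tau}$ in this class.

Inequalities in the same direction are known for even factors decreasing in $|y|$ (Šidák, 1967), for two even convex functions (Hu, 1997), and for squares (Frenkel, 2008). None of these applies to $e^{\lambda h_\tau}$, which decreases, jumps and then increases. Our proof combines the maximisation behind Bang's (1951) plank lemma with a contact-set argument of Alexandrov–Bakelman–Pucci type. Hadamard's inequality controls the Jacobian.

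**Remark 3.3.** Antithetic estimators correspond to particular couplings, so Theorem 3.1 covers them. It also covers estimators that subtract the baseline $F(\theta)$, since we may set $F(\theta)=0$.

### 3.2 Sample sizes proportional to the dimension

**Theorem 3.4.** If $d\to\infty$ and $\limsup N/d<1/4$, then $\liminf\kappa^*(N,d)>1$.

The proof uses a family of randomised blackbox functions. A rearrangement argument reduces every configuration of samples to an orthogonal one. The fourth-order term of the resulting cumulant generating function is positive when $N/d<1/4$.

## 4 Bounds for orthogonal estimators

> **Algorithm 1** Block-orthogonal coupling $\mu_{\rm ort}$
>
> 1. Split $N$ into $\lceil N/d\rceil$ block sizes that differ by at most one.
> 2. Independently for each block, draw a Haar orthonormal basis $u_1,\dots,u_d$ and independent $\chi_d$ lengths $r_i$.
> 3. For a block of size $n$, output $r_1u_1,\dots,r_nu_n$.

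For $N=Td$ this is the estimator in Theorem 4.3 of Rowland et al., with Gaussian marginals.

**Theorem 4.1.** For every $\varepsilon>0$ there is $d_0$ such that, for $d\ge d_0$,
$$\kappa(\mu_{\rm ort})\le\kappa_0+\varepsilon\ \text{ for all }N,\qquad\kappa(\mu_{\rm ort})\le1+\varepsilon\ \text{ for all }N\ge d/2 .$$

The gain comes from the identity $\sum_{i\le d}\langle u_i,v\rangle^2=1$. It prevents many projections from being large together, which is how $h_\tau$ produces large errors. We exploit it through the quadratic penalty used by Delyon (2009) for self-normalised sums.

Combining Proposition 2.3 with Theorems 3.1 and 4.1 gives the following.

**Corollary 4.2.** As $d\to\infty$,
$$\kappa^*(N,d)\to\begin{cases}\kappa_0&\text{if }N/d\to0,\\ 1&\text{if }N\ge d/2.\end{cases}$$
Orthogonal sampling is asymptotically minimax in both regimes. Independent sampling is asymptotically minimax in the first and not in the second.

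## 5 Conclusion

For bounded blackbox functions, a fixed improvement in the worst-case sub-Gaussian constant requires a number of samples proportional to the dimension. From $d/2$ samples onwards, orthogonality asymptotically achieves the whole available improvement. These worst-case statements are compatible with variance reduction for particular functions. We have not determined $\kappa^*$ when $N/d$ tends to a limit in $(0,1/2)$, or located the transition to $1$ within $[1/4,1/2]$.

# APPENDIX

## 6 Proofs of results in Section 2

### 6.1 Proof of Proposition 2.2

*Reduction to thresholds.* By independence we may take $N=1$, so that $|Y|\le|Z|$. Choose $\tau\in[0,\infty]$ with $\mathbb Eh_\tau(Z)=\mathbb EY$. If $\tau=\infty$, then $Y=h_\tau(Z)$ almost surely. Otherwise, $s(z)=\sinh(\lambda z)/z$ increases in $|z|$, so $(Y-h_\tau(Z))(s(Z)-s(\tau))\le0$. Convexity of the exponential gives
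$$\mathbb Ee^{\lambda Y}\le\mathbb E[\cosh\lambda Z+Ys(Z)]\le\mathbb E[\cosh\lambda Z+h_\tau(Z)s(Z)]=\mathbb Ee^{\lambda h_\tau(Z)}.$$
Conversely, a $\pm1$-valued $F$ realises $Y=h_\tau(Z)$. This proves the formula for $\kappa_0$.

*Existence of a maximiser.* We have $r(2,2)=1.6041\ldots$. Using $\log A\le A-1$ and Taylor's formula in $L^1$,
$$\log A+\lambda m\le\int\frac{h_\tau(z)}z\left[\frac{\varphi(z-\lambda)-\varphi(z+\lambda)}2+\lambda\varphi'(z)\right]dz\le\frac{\lambda^3}6\|\varphi'''\|_1 .$$
Here $\|\varphi'''\|_1=2\varphi(0)+8\varphi(\sqrt3)<1.511$. Thus $r>1.6$ forces $\lambda>1.19$. It also forces $\lambda$ to be bounded, since $A\le2$ and $m\le1$. At $\tau=0$ and $\tau=\infty$, the function $h_\tau$ is $1$-Lipschitz, so $r\le1$ by Gaussian concentration. The supremum is therefore attained at an interior point.

*The inequality $A\ge1$.* The stationarity equations in $\tau$ and $\lambda$ are
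$$Ae^{\lambda^2/2}=\frac{\sinh\lambda\tau}{\lambda\tau},\qquad\frac{\partial_\lambda A}A=m+\frac2\lambda\log A.\tag{2}$$
Suppose $A<1$. Put $x=\tau-\lambda$, $P_1=\Phi(x)-\frac12$ and $P_2=\Phi(\tau+\lambda)-\Phi(\lambda)$. Then $1-A=2(P_1-P_2)>0$, so $x>0$.

Let $\ell(y)=\log(\sinh y/y)$. The product formula for $\sinh$ shows that $\ell(y)/y^2$ decreases, and convexity shows that $\ell(y)/y$ increases. The first equation in (2) gives $\ell(\lambda\tau)<\lambda^2/2$, hence $\ell(\tau^2)/\tau^2<1/2$. Since $\ell(4.41)/4.41>0.506$, we obtain
$$1.19<\lambda<\tau<2.1 .$$

In particular $x<\lambda$, so $\partial_\lambda A>2(\varphi(x)-\varphi(\lambda))>0$. The second equation in (2), with $A<1$ and $\log A\le A-1$, now gives
$$D:=\varphi(\lambda)+\tfrac2\lambda(P_1-P_2)-[\varphi(0)-\varphi(x)]-2[\varphi(\lambda)-\varphi(\tau)]<0 .$$
Because $\varphi$ decreases on $[0,x]$ and $\lambda\ge1$,
$$\varphi(0)-\varphi(x)=\int_0^xt\varphi(t)\,dt\le\frac{xP_1}2,$$
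$$\varphi(\lambda)-\varphi(\tau)=\int_0^x(\lambda+t)e^{-\lambda t-\lambda^2/2}\varphi(t)\,dt\le\lambda e^{-\lambda^2/2}P_1 .$$
With $k=(2.1-\lambda)/2+2\lambda e^{-\lambda^2/2}$, it follows that
$$D\ge(2/\lambda-k)(P_1-P_2)+\varphi(\lambda)-k\bar\Phi(\lambda).$$

The function $k$ decreases for $\lambda\ge1$, so $k<1.63$. The hazard rate $\varphi/\bar\Phi$ increases and exceeds $1.67$ at $1.19$. Finally,
$$\lambda k=\lambda(2.1-\lambda)/2+2\lambda^2e^{-\lambda^2/2}$$
is at most $0.542+1.452$ on $[1.19,1.3]$, and at most $0.52+4/e$ on $[1.3,2.1]$. Both numbers are below $2$. Hence $D>0$, a contradiction. ∎

### 6.2 Randomised blackbox functions

The next lemma uses random signs on small cells, as in Bakhvalov (1959).

**Lemma 6.1.** Let $f$ be an even Borel function with $e^{-\lambda|z|}\le f(z)\le e^{\lambda|z|}$, and put
$$m_f=\mathbb E\left[(f(g)-\cosh\lambda g)\frac{\lambda g}{\sinh\lambda g}\right].$$
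For every coupling $\mu$ and unit vector $v$,
$$\mathbb E\prod_if(Z_i)\le\exp\left(N\kappa(\mu)\lambda^2/2+Nm_f\right).$$

*Proof.* For $z\ne0$, let $a(z)=(f(z)-\cosh\lambda z)/\sinh\lambda|z|\in[-1,1]$. Partition $\mathbb R^d$ into cubes $Q$ of side $\eta$, and draw independent $U_Q$ uniform on $[-1,1]$. For $x\in Q$ set
$$F(x)=\operatorname{sign}\langle x,v\rangle\,\operatorname{sign}\big(a(\langle x,v\rangle)-U_Q\big).$$
Average over $U$ the inequality $\mathbb E_Xe^{\lambda S}\le\exp(N\kappa(\mu)\lambda^2/2+\lambda\mathbb E_XS)$.

Each factor $e^{\lambda Y_i}$ is nonincreasing in $U$ and has $U$-mean $f(Z_i)$. By Harris's inequality, the left side averages to at least $\mathbb E\prod f(Z_i)$. On the right, $\lambda\mathbb E_XS$ is bounded and has mean $Nm_f$. Its variance is at most $N^2\lambda^2\sum_Q(\mathbb E|Z_1|1_{X_1\in Q})^2$, which tends to zero with $\eta$. ∎

*Proof of Proposition 2.3.* Take $f(z)=\cosh\lambda z$, so that $m_f=0$. Jensen's inequality gives $\kappa(\mu)\lambda^2/2\ge\mathbb E\log\cosh\lambda g$. Let $\lambda\to0$. ∎

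## 7 Proofs of results in Section 3

From now on, $\omega$ is the uniform probability measure on the unit sphere.

### 7.1 Proof of Theorem 3.2

The identity $\mathbb Ef_i(g)=1$ is the substitution $y\mapsto y-\psi_i(y)$.

We may assume that the $\psi_i$ are smooth. Indeed, convolution with an even mollifier preserves the hypotheses. The resulting $f_i$ converge almost everywhere and are bounded by $\exp(\|\psi_i\|_\infty|y|)$, so dominated convergence applies.

Write the covariance matrix as $\Gamma=MM^\top$, where $M$ is $N\times N$. Let $U_i(y)=\int_0^y\psi_i$, which is even, convex and Lipschitz. For $x,w\in\mathbb R^N$ define
$$E_x(w)=\sum_iU_i((Mw)_i)-\tfrac12|w-x|^2 .$$
Given $w$, put
$$y=Mw,\qquad\xi_i=\psi_i(y_i),\qquad\Theta(w)=w-M^\top\xi .$$
For each $x$, the function $E_x$ attains its maximum, and every maximiser satisfies $\Theta(w)=x$. Thus the closed set
$$\mathcal C=\{w:\ w\text{ maximises }E_{\Theta(w)}\}$$
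satisfies $\Theta(\mathcal C)=\mathbb R^N$.

*The Jacobian.* Let $\Delta=\operatorname{diag}(\psi_i'(y_i))$. On $\mathcal C$, the second-order condition says that $D\Theta=I-M^\top\Delta M$ is positive semidefinite. The matrix $I-\Delta^{1/2}\Gamma\Delta^{1/2}$ has the same eigenvalues, and its diagonal entries are $1-\psi_i'(y_i)$. Hadamard's inequality gives
$$0\le\det D\Theta\le\prod_i(1-\psi_i'(y_i)).$$
Let $\varphi_N$ be the standard Gaussian density on $\mathbb R^N$, and let $Q(\xi)=\frac12\xi^\top(\Gamma-I)\xi$. Expanding $|\Theta(w)|^2$, we obtain on $\mathcal C$
$$e^{Q(\xi)}\,\varphi_N(\Theta(w))\det D\Theta(w)\le\varphi_N(w)\prod_if_i(y_i).\tag{3}$$

*The quadratic term.* Fix $w\in\mathcal C$, and put $x=\Theta(w)$ and $z=Mx$. With $U_i^*$ the convex conjugate of $U_i$, define
$$J(\zeta)=\sum_i\left(\zeta_iz_i+\tfrac12\zeta_i^2-U_i^*(\zeta_i)\right).$$
Fenchel's inequality gives $E_x(x+M^\top\zeta)\ge J(\zeta)+Q(\zeta)$, with equality at $\zeta=\xi$. Since $w=x+M^\top\xi$ maximises $E_x$, the vector $\xi$ maximises $J+Q$.

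Let $b_i(t)$ maximise $\zeta t+\zeta^2/2-U_i^*(\zeta)$. A maximiser exists because $U_i^*$ is lower semicontinuous with bounded domain. Any such selection is nondecreasing in $t$, and we can choose it odd away from $0$. The vector $b(z)=(b_i(z_i))_i$ maximises $J$. Therefore
$$Q(\xi)-Q(b(z))\ge J(b(z))-J(\xi)\ge0.\tag{4}$$

*Integration.* Integrate (3) over $\mathcal C$, and use (4), the area formula and $\Theta(\mathcal C)=\mathbb R^N$. With Jensen's inequality, this gives
$$\mathbb E\prod_if_i(G_i)\ge\mathbb Ee^{Q(b(G))}\ge\exp\sum_{i<j}\Gamma_{ij}\,\mathbb E[b_i(G_i)b_j(G_j)].$$
The function $t\mapsto\mathbb E[b_j(G_j)\mid G_i=t]$ is odd. It is nondecreasing if $\Gamma_{ij}\ge0$ and nonincreasing otherwise. Every summand is therefore nonnegative. ∎

### 7.2 Proof of Theorem 3.1

Fix a maximiser $(\lambda,\tau)$ from Proposition 2.2. Write $h=h_\tau$ and
$$\ell=\log\mathbb Ee^{\lambda h(g)}=\lambda^2/2+\log A>0 .$$

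*Step 1: the Gaussian problem.* Let $f=e^{\lambda h-\ell}$. Let $T$ be the increasing map transporting $f\varphi$ to $\varphi$. It is odd and locally absolutely continuous, with $T'=f\varphi/\varphi(T)$. We check that $T'\le1$.

On $[0,\tau)$ we have $f\le1$. Hence $0\le T(y)\le y$, and $T'\le1$ there.

For $y\ge\tau$, we have $\bar\Phi(T(y))=\bar\Phi(y-\lambda)/A$. The function $\varphi\circ\bar\Phi^{-1}$ is concave and vanishes at $0$. Since $A\ge1$,
$$\varphi(T(y))\ge\varphi(y-\lambda)/A=f(y)\varphi(y),\qquad T(y)\ge y-\lambda .$$

Thus $\psi(y)=y-T(y)$ satisfies the hypotheses of Theorem 3.2 and produces $f$. For any unit vectors $x_1,\dots,x_N$ and $G\sim\mathcal N(0,I_d)$, we conclude that
$$\mathbb Ee^{H(G)}\ge e^{\ell N},\qquad H(G)=\lambda\sum_ih(\langle x_i,G\rangle).\tag{5}$$

*Step 2: averaging over directions.* Put $\delta=(N/d)^{1/4}$. We may assume that $\kappa(\mu)\le\kappa_0$ and that $\delta$ is below a small absolute constant. Define
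$$\mathcal M=\int\exp\Big(\lambda\sum_ih\Big(\frac{\langle X_i,v\rangle}{1-3\delta}\Big)\Big)\,d\omega(v).$$
Apply (1) with $Y_i=h_{(1-3\delta)\tau}(Z_i)$ and parameter $\lambda/(1-3\delta)$, and average over $v$. This gives
$$\log\mathbb E\mathcal M\le N\left(\kappa(\mu)\lambda^2/2-\lambda m(\tau)+C\delta\right).\tag{6}$$

By concentration of the Gaussian norm and a union bound, all $|X_i|/\sqrt d$ lie in $[1-\delta,1+\delta]$ with probability at least $1-CNe^{-cN/\delta^2}\ge1-\delta$. This uses only the marginals. We show that on this event
$$\mathcal M\ge e^{(\ell-C\delta)N}.\tag{7}$$
Since $\ell+\lambda m(\tau)=\kappa_0\lambda^2/2$, (6) and (7) prove the theorem.

*Step 3: proof of (7).* Let $x_i=X_i/|X_i|$ and $L=\max_{s\in\{\pm1\}^N}|\sum_is_ix_i|$. Let $K$ be a large absolute constant.

Suppose $L\ge K\sqrt N$. We have $h(z)\ge|z|-2\tau$. The density of a coordinate on the sphere gives $\omega(|v_1|\ge\sqrt{N/d})\ge e^{-CN}$. Therefore
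$$\mathcal M\ge e^{-2\lambda\tau N}\int e^{\lambda K\sqrt{Nd}\,|v_1|}\,d\omega\ge e^{(\lambda K-2\lambda\tau-C)N}\ge e^{\ell N},$$
once $K$ is large enough.

Suppose $L<K\sqrt N$. Then $\mathbb Ee^{2H(G)}\le2^Ne^{2\lambda^2K^2N}$. Let $\Omega$ be the event $|G|/\sqrt d\in[1-\delta,1+\delta]$. By Cauchy–Schwarz,
$$\mathbb E[e^{H(G)}1_{\Omega^c}]\le Ce^{CN-cN/\delta^2}\le\delta .$$
On $\Omega$, the uniform direction $v=G/|G|$ satisfies
$$\frac{\langle X_i,v\rangle}{1-3\delta}=\rho_i\langle x_i,G\rangle,\qquad1\le\rho_i\le1+6\delta .$$
For such $\rho_i$ we have $h(\rho_iz)\ge h(z)-6\delta\tau$. Now (5) gives $\mathcal M\ge e^{-6\lambda\tau\delta N}(e^{\ell N}-\delta)$, which implies (7). ∎

### 7.3 Proof of Theorem 3.4

**Lemma 7.1.** Let $f>0$ be even and log-convex. If $d\ge2$, $N\le d$ and $x_1,\dots,x_N\in\mathbb R^d$, then
$$\int\prod_if(\langle x_i,v\rangle)\,d\omega\ge\int\prod_if(|x_i|v_i)\,d\omega .$$

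*Proof.* Fix $j$. Choose a unit vector $e$ orthogonal to every $x_i$ with $i\ne j$, and a unit vector $e'\perp e$ with $x_j\in\operatorname{span}(e,e')$. The function $H(v)=\prod_{i\ne j}f(\langle x_i,v\rangle)$ is even, convex and constant along $e$.

Write $v=\rho(\cos\vartheta\,e'+\sin\vartheta\,e)+w$ with $w\perp e,e'$. By symmetry we may replace $H$ by $\tilde H(\rho\cos\vartheta)$, where
$$\tilde H(t)=\tfrac12[H(te'+w)+H(te'-w)].$$
Both $\tilde H$ and $f$ are even and convex, hence nondecreasing in absolute value. For fixed $\rho$ and $w$, we integrate
$$\tilde H(\rho\cos\vartheta)\,f(\rho|x_j|\cos(\vartheta-\vartheta_0))$$
over $\vartheta$. The distribution of each factor does not depend on $\vartheta_0$, and at $\vartheta_0=\pi/2$ the factors are oppositely ordered. By the rearrangement inequality, replacing $x_j$ by $|x_j|e$ does not increase the integral. Doing this for $j=1,\dots,N$ leaves an orthogonal family. ∎

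By Theorem 3.1 and passage to subsequences, we may assume that $N/d\to\alpha\in(0,1/4)$.

For $k(z)=K(|z|-t)_+$, put
$$a=\mathbb Ek(g)=2K(\varphi(t)-t\bar\Phi(t)),\qquad b=\operatorname{Cov}(k(g),g^2)=2K\varphi(t).$$
The ratio $b/a$ takes every value in $[1,\infty)$ as $t$ ranges over $[0,\infty)$. Choose $K,t$ so that $a=1/6$ and $b=1/(3\alpha)$. For $\lambda\le1/K$, both Lemma 6.1 and Lemma 7.1 apply to $f=e^{\lambda^2k}$.

With probability tending to one, all $|X_i|$ exceed $\rho_d=(1-d^{-1/4})\sqrt d$. Averaging Lemma 6.1 over $v$ therefore gives, with $G\sim\mathcal N(0,I_d)$,
$$\frac{\kappa(\mu)\lambda^2}2+m_f\ge\frac1N\log\mathbb E\exp\Big(\lambda^2\sum_{i\le N}k\Big(\frac{\rho_dG_i}{|G|}\Big)\Big)-o(1).\tag{8}$$

Define
$$\Xi(\beta)=\log\mathbb Ee^{\lambda^2k(g)-\beta(g^2-1)}+(\alpha^{-1}-1)\log\mathbb Ee^{-\beta(g^2-1)}.$$
For small $\lambda$, the implicit function theorem gives a critical point $\beta=\alpha b\lambda^2/2+O(\lambda^4)$. Tilt the law of $G$ by
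$$\exp\Big(\lambda^2\sum_{i\le N}k(G_i)-\beta(|G|^2-d)\Big).$$
Under the tilted product law, $|G|^2/d\to1$ in probability, because $\Xi'(\beta)=0$. Since $k$ is Lipschitz, the tilting exponent differs from the exponent in (8) by $o(d)$, with tilted probability tending to one. Hence the right side of (8) is at least $\Xi(\beta)-o(1)$.

Taylor expansion gives
$$\Xi(\beta)=a\lambda^2+\lambda^4\left(\tfrac12\mathbb Ek^2-\tfrac12a^2-\tfrac14\alpha b^2\right)+O(\lambda^6),$$
$$m_f=(a-\tfrac12)\lambda^2+\lambda^4\left(\tfrac12\mathbb Ek^2+\tfrac18-\tfrac16(a+b)\right)+O(\lambda^6).$$
Consequently
$$\Xi(\beta)-m_f=\frac{\lambda^2}2+\lambda^4\left(\frac1{36\alpha}-\frac19\right)+O(\lambda^6).$$
For $\alpha<1/4$ and a small fixed $\lambda$, this exceeds $\lambda^2/2$. All error terms are uniform in $\mu$. ∎

## 8 Proofs of results in Section 4

We use four published facts about $S^{n-1}$. Here $\Pi_j$ projects onto spherical harmonics of degree $j$, and $\mathcal Rf(u)$ is the mean of $f$ over the unit sphere of $u^\perp$. The conjugate exponent of $p$ is $p'$.

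- **(F1)** For a Haar basis and $f_i\ge0$, $\mathbb E\prod f_i(u_i)\le\prod\|f_i\|_2$ (Barthe et al., 2011, Proposition 11 of the arXiv version).
- **(F2)** For $1<p\le2\le q<\infty$, $\|\Pi_jf\|_2\le(p-1)^{-j/2}\|f\|_p$ and $\|\Pi_jf\|_q\le(q-1)^{j/2}\|\Pi_jf\|_2$ (Beckner, 1992).
- **(F3)** The operator $\mathcal R$ is self-adjoint and vanishes on odd degrees. On even degree $j$ its eigenvalue is $(-1)^{j/2}\prod_{i\le j/2}\frac{2i-1}{n+2i-3}$ (Funk–Hecke; see Klartag and Regev, 2011). The modulus is nonincreasing in even $j$ and at most $(j/n)^{j/2}$.
- **(F4)** For $f\ge0$, $\|\mathcal Rf\|_n\le\|f\|_{n/(n-1)}$. This is Busemann's (1953) intersection inequality for the star body with radial function $f^{1/(n-1)}$ (Gardner, 2006, Section 9.4).

### 8.1 An auxiliary comparison

We need to remove the loss in (F1) for bounded factors.

**Lemma 8.1.** For every $B$ there is $C_B$ such that, for $N\le d$ and Borel functions $V_i$ on $S^{d-1}$ with $|V_i|\le b\le B$,
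$$\mathbb E\exp\sum_{i\le N}V_i(u_i)\le e^{C_BbN/d}\prod_{i\le N}\int e^{V_i}\,d\omega .$$

Combining (F2) and (F3) is an idea of Klartag and Regev (2011), applied to orthonormal bases by Zakharov (2023). The induction below resembles the capacity method of Gurvits (2008).

*Proof.* Constants depend only on $B$. In Steps 1–3 we work on $S^{n-1}$ with $n$ large.

*Step 1: quadratic tilts.* Let $q(u)=n\,u^\top Mu$, with $M$ symmetric and traceless, and suppose $\int e^q\le e^{2B}$. We claim that $\|q\|_2$, $\|M\|_F$ and $\int e^{pq}$ are bounded, for some $p=p(B)\in(1,2]$.

First, $\|q\|_1=2\int q_+\le2e^{2B}$. By (F2) and Hölder's inequality, $\|q\|_2\le9\|q\|_1$. Also $\|q\|_2^2=2n\|M\|_F^2/(n+2)$.

Let $a$ be the top eigenvalue of $M$, with unit eigenvector $e$. Conditional Jensen gives $\int e^{t(n\langle u,e\rangle^2-1)}\le e^{2B}$ for $0\le t\le a$. Choose $t<1/2$ with $\mathbb Ee^{t(g^2-1)}>e^{2B}$. Since $\sqrt n\langle u,e\rangle$ converges in law to $g$, we have $a<t$ for large $n$. Choose $p$ with $pt<1/2$. Jensen's inequality in the radius gives
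$$\int e^{pq}\le\mathbb Ee^{pG^\top MG}=\det(I-2pM)^{-1/2}\le e^{C\|M\|_F^2}.$$

*Step 2: equatorial averages.* Let $f$ be a probability density with $\|f\|_p\le C$ and $\|\Pi_2f\|_2\le C/n$. We claim
$$\omega(\mathcal Rf>1+t)\le e^{1-cn\sqrt t}\qquad(0<t\le c).\tag{9}$$
Take a set $E$ of measure $e^{-s}$, with $1\le s\le cn$, and let $w=e^s1_E$. For $1\le j\le s$, use (F2) with exponent $1+j/s$ and then (F3), obtaining
$$\|\Pi_j\mathcal Rw\|_2\le(e^2s/n)^{j/2}.$$
For even $J>s$, (F3) and $\|w\|_2=e^{s/2}$ give $\|\Pi_{\ge J}\mathcal Rw\|_2\le(eJ/n)^{J/2}$. So for each fixed even $L\ge2$, when $c$ is small enough,
$$\|\Pi_{\ge L}\mathcal Rw\|_2\le C_L(s/n)^{L/2}.$$

By (F4), $\|\mathcal Rw\|_{2p'}\le e^{s/n}\le e$. With (F2), this gives $\|\Pi_{\ge L}\mathcal Rw\|_{2p'}\le C_L$. Fix an even $L\ge4p'$ and interpolate between $L^2$ and $L^{2p'}$. Treating degrees below $L$ by (F2), we obtain $\|\Pi_{\ge4}\mathcal Rw\|_{p'}\le C(s/n)^2$.

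The mean of $\mathcal Rf$ over $E$ is therefore
$$\langle f,\mathcal Rw\rangle\le1+Cs/n^2+C(s/n)^2\le1+C(s/n)^2 .$$
As $E$ is arbitrary, (9) follows.

*Step 3: removing one vector.* For $V=(V_1,\dots,V_n)$ with $|V_i|\le B$, let
$$\mathcal Z(V)=\mathbb Ee^{\sum V_i(u_i)},\qquad\mathcal W(V)=\inf_q\prod_i\int e^{V_i+q},$$
where $q$ ranges over traceless quadratic forms. The infimum is attained by coercivity. Comparison with $q=0$ shows that the minimiser satisfies $\int e^q\le e^{2B}$.

The densities $f_i\propto e^{V_i+q}$ are bounded in $L^p$ by Step 1, and stationarity gives $\sum_i\Pi_2f_i=0$. Thus Step 2 applies to $f=\frac1{n-1}\sum_{i\ge2}f_i$.

Let $V^u$ be the restriction of $(V_2,\dots,V_n)$ to the unit sphere of $u^\perp$. On that sphere, $q+q(u)/(n-1)$ is a traceless form. Using it in the definition of $\mathcal W(V^u)$, and then applying AM–GM, gives
$$e^{V_1(u)}\mathcal W(V^u)\le\mathcal W(V)\,f_1(u)\,(\mathcal Rf(u))^{n-1}.\tag{10}$$
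Put $T=(\mathcal Rf-1)_+$. Fix $t_0\le c$ so that $p't\le c\sqrt t/2$ on $[0,t_0]$. We need three estimates.

(i) By Hölder's inequality and (9),
$$\int_{T\le t_0}f_1(\mathcal Rf)^{n-1}\le1+\|f_1\|_p\,\|nTe^{nT}1_{T\le t_0}\|_{p'}\le1+C/n .$$

(ii) We have $f\ge e^{q-4B}$ and $\|q\|_2\le C$. So there is a fixed $\eta\in(0,1)$ with $\omega(f\ge\eta)\ge(1+t_0/2)^{-1}$. Then $\tilde f=(f-\eta)_+$ has integral at most $1-\eta/(1+t_0/2)$. On $\{T>t_0\}$ we have $\mathcal R\tilde f\ge(1-\eta/(1+t_0))\mathcal Rf$. By (F4) and interpolation,
$$\int(\mathcal R\tilde f)^n\le\|\tilde f\|_1^{\,n-p'}\|\tilde f\|_p^{\,p'}.$$
Hence $\int_{T>t_0}(\mathcal Rf)^{n-1}\le Ce^{-2\epsilon n}$ for a fixed $\epsilon>0$. On $\Omega=\{q\le\epsilon n\}$ we have $f_1\le Ce^{\epsilon n}$. Together with (i), this gives
$$\int_\Omega f_1(\mathcal Rf)^{n-1}\le1+C/n .$$

(iii) Let $\nu$ be Haar measure tilted by $e^{\sum V_i(u_i)}$. For $i\ne j$, the map
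$$(u_i,u_j)\mapsto\left(\frac{u_i+u_j}{\sqrt2},\frac{u_i-u_j}{\sqrt2}\right)$$
preserves Haar measure and changes the density of $\nu$ by a factor of at most $e^{4B}$. Therefore
$$\mathbb E_\nu(q(u_i)-q(u_j))^2\le4e^{4B}n^2\,\mathbb E_\nu(u_i^\top Mu_j)^2 .$$
Sum over $i\ne j$ and use $\sum_iq(u_i)=0$. This gives $\sum_i\mathbb E_\nu q(u_i)^2\le Cn$, so $\nu(u_1\notin\Omega)\le C/n$.

Conditioning on $u_1$ and using (10), (ii) and (iii), we obtain
$$(1-C/n)\mathcal Z(V)\le\int_\Omega e^{V_1(u)}\mathcal Z(V^u)\,d\omega\le(1+C/n)\,\mathcal W(V)\sup_u\frac{\mathcal Z(V^u)}{\mathcal W(V^u)}.$$
If all $V_i$ vanish, then $\mathcal Z=\mathcal W=1$. By induction on $k$, if only $k$ of them are nonzero, then
$$\mathcal Z(V)\le K_{n,k}\mathcal W(V),\qquad K_{n,k}=\prod_{j=n-k+1}^n(1+D/j),\tag{11}$$
for an integer $D=D(B)$. Enlarging $D$ covers bounded $n$, since $\mathcal Z/\mathcal W\le e^{2Bn}$.

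*Step 4: thinning.* Assume $b>0$, let $\vartheta=1-e^{-4b}$, and write
$$\frac{e^{V_i}}{\int e^{V_i}}=1-\vartheta+\vartheta\hat f_i .$$
Each $\hat f_i$ is a density with $|\log\hat f_i|\le2B+1$. Expand the product and apply (11), with $D=D(2B+1)$. The choice $q=0$ gives $\mathcal W\le1$ in each term. The ratio to be bounded is thus at most $\mathbb EK_{d,k}$, where $k\sim\operatorname{Bin}(N,\vartheta)$.

If $N\le d/2$, then $K_{d,k}\le(1+2D/d)^k$, so $\mathbb EK_{d,k}\le e^{8DbN/d}$. Otherwise, compare with $\operatorname{Bin}(d,\vartheta)$ and use $\binom dkK_{d,k}=\binom{d+D}k$. This gives
$$\mathbb EK_{d,k}\le(1-\vartheta)^{-D}\le e^{8DbN/d}.\qquad∎$$

### 8.2 A one-dimensional inequality

**Lemma 8.2.** Let $Z\sim\mathcal N(0,1)$, $|Y|\le|Z|$, $t>0$ and $\beta=t^2/6$. With $\mathcal L(\beta)=\beta-\frac12\log(1+2\beta)\ge0$,
$$\log\mathbb Ee^{tY^\circ-\beta Z^2}+\beta+\mathcal L(\beta)\le t^2/2 .$$

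*Proof.* Put $y=t|Z|$. The function $x\mapsto e^{x-y^2/6}-x$ is convex. Since $\sinh y\le ye^{y^2/6}$, its maximum on $[-y,y]$ is at $-y$. Using $\log x\le x-1$,
$$\log\mathbb Ee^{tY^\circ-\beta Z^2}\le t^2/3-\mathbb Es(y),\qquad s(y)=1-y+y^2/3-e^{-y-y^2/6}.$$
It remains to prove $\mathbb Es(y)\ge\mathcal L(\beta)$.

Truncating a power series with nonnegative coefficients gives
$$e^{y+y^2/6}\ge P(y):=1+y+\tfrac23y^2+\tfrac13y^3+\tfrac5{36}y^4 .$$
Hence
$$s(y)\ge\frac{y^4(3-3y+5y^2)}{108P(y)}\ge\frac{y^4}{108(1+y^2/30)}.$$
The second inequality holds because
$$(3-3y+5y^2)\left(1+\tfrac{y^2}{30}\right)-P(y)=2(1-y)^2+y^2\left(\tfrac{73}{30}-\tfrac{13}{30}y+\tfrac1{36}y^2\right)\ge0 .$$
By Cauchy–Schwarz,
$$\mathbb Es(y)\ge\frac{(\mathbb Ey^4)^2}{108\,\mathbb E[y^4+y^6/30]}=\frac{t^4}{36+6t^2}=\frac{\beta^2}{1+\beta}\ge\mathcal L(\beta).$$
The last step uses $\log(1+2\beta)\ge2\beta/(1+\beta)$. ∎

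### 8.3 Proof of Theorem 4.1

Blocks are independent, and all have size at least $d/2$ when $N\ge d/2$. It therefore suffices to treat one block, with $N\le d$. Let $\bar\kappa=1$ if $N\ge d/2$, and $\bar\kappa=\kappa_0$ otherwise.

Fix $\varepsilon\in(0,1)$. We prove (1) with constant $\bar\kappa+O(\varepsilon)$ for large $d$, uniformly in $N$, $F$ and $v$.

*Large $\lambda$.* The vector $\sum X_i$ has uniform direction and squared length $\sum r_i^2$. Since $\mathbb E(\sum r_i^2)^k\le N^k\mathbb Er_1^{2k}$, the even moments of $\sum Z_i$ are at most those of $\sqrt N g$. By sign symmetry,
$$\mathbb Ee^{\lambda S^\circ}\le e^{\lambda N}2^N\,\mathbb Ee^{\lambda\sum Z_i}\le e^{N(\lambda+\log2+\lambda^2/2)}.$$
This suffices for $\lambda\ge\lambda_0(\varepsilon)$.

*Small $\lambda$.* By (F3), the largest eigenvalue of $\mathcal R$ on centred functions is $3/(d^2-1)$. Hence $\operatorname{Var}S\le N(1+3/(d+1))$. By (F1) and Proposition 2.2, $S^\circ/\sqrt N$ is sub-Gaussian with variance parameter $2\kappa_0$. For $\lambda\le d^{-3/4}$, Taylor's formula now gives
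$$\mathbb Ee^{\lambda S^\circ}\le1+\tfrac12N\lambda^2(1+Cd^{-1/4}).$$

*Intermediate $\lambda$.* Let $d^{-3/4}\le\lambda\le\lambda_0$. Split $Y_i=Y_i'+Y_i''$, where $Y_i'=Y_i1_{|Y_i|\le L}$, and split $S=S'+S''$ accordingly. Apply Hölder's inequality with $p=1+\varepsilon$.

We have $|Y_1''|\le|Z_1|1_{|Z_1|>L}$. So (F1) gives, for $L$ large in terms of $\varepsilon$,
$$\left(\mathbb Ee^{p'\lambda(S'')^\circ}\right)^{1/p'}\le\left(\mathbb Ee^{2p'\lambda(Y_1'')^\circ}\right)^{N/(2p')}\le e^{\varepsilon N\lambda^2}.$$
It remains to bound $\mathbb Ee^{t(S')^\circ}$ at $t=p\lambda\le2\lambda_0$. Let $V(u)=\log\mathbb E[e^{tY_1'}\mid u_1=u]$, so that $|V|\le tL$.

If $N<d/2$, Lemma 8.1 and Proposition 2.2 give
$$\log\mathbb Ee^{t(S')^\circ}\le\kappa_0Nt^2/2+C_\varepsilon tN/d .$$

If $N\ge d/2$, put $\beta=t^2/6$ and $W(u)=\min(d\langle u,v\rangle^2,L)$. Over the full basis, $\sum_{i\le d}W(u_i)\le d$. Apply Lemma 8.1 with $V_i=V-\beta W$ for $i\le N$ and $V_i=-\beta W$ for $N<i\le d$. This gives
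$$\log\mathbb Ee^{t(S')^\circ}\le\beta d+N\log\mathbb Ee^{t(Y_1')^\circ-\beta W(u_1)}+(d-N)\log\mathbb Ee^{-\beta W(u_1)}+C_\varepsilon t .$$

For $L$ and then $d$ large, replacing $(Y_1',W(u_1))$ by $(Y_1,Z_1^2)$ changes each logarithm on the right by at most $\varepsilon t^2$. To see this, regard these logarithms as functions of $t$. They vanish at $0$, as do their first derivatives. Their second derivatives are uniformly close on $[0,2\lambda_0]$, because
$$\|Y_1-Y_1'\|_2+\|Z_1^2-W(u_1)\|_2\to0$$
uniformly in $F$, while $|Y_1|,|Y_1'|\le|Z_1|$ and $W\ge0$ has uniformly bounded moments of each order.

Since $d-N\le N$, Lemma 8.2 now gives
$$\begin{aligned}\log\mathbb Ee^{t(S')^\circ}&\le N\left(\log\mathbb Ee^{tY_1^\circ-\beta Z_1^2}+\beta\right)+(d-N)\mathcal L(\beta)+\varepsilon dt^2+C_\varepsilon t\\&\le Nt^2/2+2\varepsilon Nt^2+2C_\varepsilon tN/d .\end{aligned}$$

In both cases $tN/d\le d^{-1/4}Nt^2$, so the last error term is negligible for large $d$. Combining the two Hölder factors and rescaling $\varepsilon$ completes the proof. ∎
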